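# Sharp Bounds on the Rank and Sketch Size of Randomized Nyström Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression on $n$ points takes $O(n^3)$ operations. The randomized Nyström method lowers this cost by sampling $p$ columns of the kernel matrix, applying a randomized SVD with $m$ Gaussian vectors to the sampled $p\times p$ block, and keeping $k\le m$ features. Trokicić and Todorović stated that a large enough $p$ preserves the expected in-sample error. We show that conditions on $k$ and $m$ are also necessary, and we find sharp ones. Let $\lambda$ be the ridge parameter. With enough columns, an error ratio of $1+O(\delta)$ is attained with $k$ equal to the number of kernel eigenvalues above $n\lambda\delta$. This is optimal for every kernel matrix, up to constant factors in $k$ and $\delta$. It suffices that $m$ be of order $d_3+\overline{h^3}/p^2$, where $d_3$ is a third-order effective dimension and $\overline{h^3}$ is the mean cube of the rescaled ridge leverage scores. This order is necessary for every kernel matrix with an eigenvalue at the scale $n\lambda\delta$. The results extend to any fixed number of power steps.

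*2020 Mathematics Subject Classification.* Primary 68Q32; Secondary 65F55, 68W20.

*Keywords.* kernel regression, Nyström method, randomized SVD, effective dimension, lower bounds.

## 1. Introduction

Kernel methods fit linear models in a feature space that is accessed only through inner products. For $n$ examples these inner products form an $n\times n$ positive semidefinite matrix $K$. Storing this matrix takes quadratic space, and solving the ridge regression problem directly takes cubic time. On large data sets $K$ is therefore replaced by a matrix of low rank.

The Nyström method [18] builds such a matrix from $p$ columns of $K$, and gives each example $p$ features. Bach [3] showed that $O(d/\delta)$ uniformly sampled columns, times a logarithm, preserve the in-sample error within a factor $1+O(\delta)$. Here $d$ is the maximal marginal degrees of freedom. Ridge leverage score sampling [1, 15] and, by a recent result of Epperly [5], randomly pivoted Cholesky need $O(d_1\log d_1)$ columns, where $d_1\le d/\delta$ is the effective dimension at level $\delta\lambda$. A Gaussian sketch of the entire matrix needs $O(d_1)$ features [6]. All of these guarantees use at least $d_1$ features, up to a constant.

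Li, Bi, Kwok and Lu [12] separated the number of features from the number of columns by applying the randomized SVD [9] to the sampled block. Trokicić and Todorović [16] studied regression with the resulting features, which they call RNyström features. Their Theorem 3.7 asserts an expected error ratio of $1+6\delta$ under a lower bound on $p$ alone. As we show in Section 3, this statement fails when too few features are kept.

In this paper we determine how many features and how many Gaussian vectors the method needs. Let $N$ be the number of eigenvalues of $K$ above $n\lambda\delta$. Let $h_1,\dots,h_n$ be the ridge leverage scores at that level, multiplied by $n$, and let $D=\max_i h_i$. With no more columns than in [3], up to constants, we prove that the error ratio is $1+O(\delta)$ when

$$k\ge N+\lfloor d_1e^{-p/D}\rfloor\qquad\text{and}\qquad m\ge C\Big(d_3+\frac{1}{np^2}\sum_{i=1}^n h_i^3\Big).$$

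One always has $N\le 8d_3\le 8d_1$, and $d_1$ can be arbitrarily large while $N$ and $d_3$ stay bounded. We also prove lower bounds for $N$, for the exponential term, and for the whole expression that bounds $m$. The first and third hold for individual kernel matrices, and the second holds in the worst case.

Rank $N$ can also be reached by truncating the spectrum of $K$ itself, which was studied by Amini [2], or that of a full Nyström approximation. The RNyström method instead chooses its features from the $p\times p$ block alone. The closest recent work is that of Chenakkod and Dereziński [4], who run the power method on the core of an intermediate sketched Nyström approximation to speed up low-rank approximation. To our knowledge, the trade-off between $p$, $m$ and $k$ given here and its lower bounds are new.

Section 2 describes the method, and Section 3 proves the error bound. Section 4 contains the lower bounds and a comparison with other methods. Section 5 concludes.

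## 2. Fast kernel regression

Let $K\ne0$ be the kernel matrix of the inputs $x_1,\dots,x_n$, let $z\in\mathbb R^n$ be the vector of outputs, and let $\lambda>0$. The fitted values obtained from $K$ and from an approximation $L$ are

$$z_K=(K+n\lambda I)^{-1}Kz,\qquad z_L=(L+n\lambda I)^{-1}Lz.$$

Unmarked norms are Euclidean or spectral. Eigenvalues are listed in decreasing order and padded with zeros.

### 2.1. Nyström features

Let $S$ be a list of $p\le n$ indices sampled uniformly without replacement, and put $W=K(S,S)$. The Nyström approximation is $K(:,S)W^+K(S,:)$. It is the Gram matrix of the $p$-dimensional features $(W^+)^{1/2}K(S,i)$.

### 2.2. Randomized eigenvalue decomposition

Fix a rank $k\ge1$, an oversampling parameter $l\ge0$ and a number of power steps $q\ge1$. Throughout the paper,

$$m=k+l,\qquad s=2q+1.$$

We call $m$ the sketch size. The randomized decomposition [9] of $W$ has three steps.

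- Draw a standard Gaussian matrix $\Omega\in\mathbb R^{p\times m}$.
- Compute an orthonormal basis $Q$ of the range of $W^q\Omega$.
- Diagonalize the positive definite matrix $Q^TWQ$. Put its $k$ largest eigenvalues in a diagonal matrix $\Lambda$ and the corresponding eigenvectors in $U$, and set $V=QU$.

If $Q$ has fewer than $k$ columns, all eigenpairs are kept. Ties are broken by a rule that depends only on $W$ and $\Omega$.

### 2.3. Combining the two approximations

The RNyström kernel matrix is

$$L=K(:,S)V\Lambda^{-1}V^TK(S,:).$$

**Algorithm 1** (RNyström regression [12, 16]).

1. Sample $S$ and form $W=K(S,S)$.
2. Compute $(V,\Lambda)$ as in Section 2.2.
3. Form the features $r_i=\Lambda^{-1/2}V^TK(S,i)$ for $i=1,\dots,n$.
4. Run linear ridge regression on the pairs $(r_i,z_i)$.

For $m\le p$ this takes $np$ kernel evaluations and $O(npk+qp^2m)$ arithmetic operations. The method of [16] is the case $q=1$. The variant that keeps all computed eigenpairs, which also appears there, is the case $k=m$.

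## 3. Analysis of the approximation error

We measure the loss of accuracy by

$$\rho=\sup_{z\ne0}\frac{\mathbb E\|z_L-z\|^2}{\|z_K-z\|^2}-1,$$

where the expectation is over $S$ and $\Omega$.

We first explain why [16, Theorem 3.7] needs further hypotheses. Take $K=I$, $n\lambda=\delta=1/2$, $k=1$ and $l=5$. The bound required there on $p$ is $O(\sqrt n\log^{3/2}n)$, so $p=n$ satisfies it for large $n$. For a unit vector $z$ we have $\|z_K-z\|^2=1/9$, so the theorem would give $\mathbb E\|z_L-z\|^2\le4/9$. But $L$ has rank at most $6$, so the squared errors of the $n$ coordinate vectors add up to at least $n-6$. This is a contradiction for large $n$.

Fix $\delta\in(0,1]$ and put $\gamma=\delta\lambda$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K/n$, and define

$$N=\#\{i:\sigma_i>\gamma\},\qquad d_j=\sum_i\Big(\frac{\sigma_i}{\sigma_i+\gamma}\Big)^j,\qquad \kappa=1+\frac{\operatorname{tr}K}{n\lambda},$$

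$$h_i=n\,[K(K+n\gamma I)^{-1}]_{ii},\qquad D=\max_ih_i,\qquad d=n\max_i\,[K(K+n\lambda I)^{-1}]_{ii}.$$

The number $d$ is the one used in [3, 16]. The mean of the $h_i$ is $d_1$, and $d_1\le D\le d/\delta$. The sketch size will be governed by

$$T_j=d_j+\frac1{np^{j-1}}\sum_{i=1}^nh_i^j .\tag{1}$$

Note that $N\le2^sd_s\le 2^sT_s$, and that $T_j$ is nonincreasing in $j$ when $p\ge D$. The letters $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line.

Write $K=\Phi\Phi^T$, where $\Phi$ has rows $\phi_i^T$, and let $\Phi_S$ consist of the sampled rows. Put

$$\Sigma=\tfrac1n\Phi^T\Phi,\qquad\hat\Sigma=\tfrac1p\Phi_S^T\Phi_S,\qquad\psi_i=(\Sigma+\gamma I)^{-1/2}\phi_i,$$

$$B=\Sigma(\Sigma+\gamma I)^{-1},\qquad\hat B=\frac1p\sum_{i\in S}\psi_i\psi_i^T.$$

Then $\|\psi_i\|^2=h_i$, $\mathbb E\hat B=B$ and $\operatorname{tr}B^j=d_j$. Moreover $L=\Phi P\Phi^T$, where $P$ is the orthogonal projection onto the range of $\Phi_S^TV$. In particular $0\preceq L\preceq K$.

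Let $a_j$ be the eigenvalues of $W/p$, which are also those of $\hat\Sigma$, and let $b_j$ be the eigenvalues of $\hat B$. Since $\hat\Sigma=(\Sigma+\gamma I)^{1/2}\hat B(\Sigma+\gamma I)^{1/2}$, Weyl's inequalities for singular values of products give

$$\gamma b_j\le a_j,\qquad a_{N+j}\le2\gamma b_j\qquad(j\ge1).\tag{2}$$

The proofs use the following three known theorems.

**Theorem 3.1** ([8, 10]). *Let $X$ and $X'$ be sums of $p$ matrices drawn uniformly from a finite list of positive semidefinite matrices, without and with replacement respectively. Then $\mathbb Ef(X)\le\mathbb Ef(X')$ for every continuous convex function $f$ on the positive semidefinite cone.*

**Theorem 3.2.** *Let $X=\sum_iX_i$, where the random matrices $0\preceq X_i\preceq I$ are independent.*

*(a) [17, Lemmas 3.4 and 5.8] For every fixed symmetric $H$ and real $t$,*
$$\mathbb E\operatorname{tr}\exp(H+tX)\le\operatorname{tr}\exp\big(H+(e^t-1)\mathbb EX\big).$$

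*(b) [13, Corollary 7.4] For each $j\ge3$ there is a constant $C_j$, depending only on $j$, such that*
$$\mathbb E\operatorname{tr}X^j\le C_j\Big(\operatorname{tr}(\mathbb EX)^j+\sum_i\mathbb E\operatorname{tr}X_i^j\Big).$$

**Theorem 3.3.** *Let $\Omega$ be a standard Gaussian $r\times m$ matrix.*

*(a) [7, 11] There is an absolute constant $C_0$ such that, for every fixed $Z$ with $\|Z\|\le1$,*
$$\Delta_Z:=\max_{\|x\|=1}\big|\,\|Z\Omega x\|-\|Z\|_F\big|\qquad\text{satisfies}\qquad(\mathbb E\Delta_Z^8)^{1/8}\le C_0\sqrt m.$$

*(b) [9, Proposition A.3] If $2\le r\le m$ and $t\ge1$, then*
$$\mathbb P\Big(\|\Omega^+\|\ge\frac{e\sqrt m}{m-r+1}\,t\Big)\le t^{-(m-r+1)}.$$

Part (a) combines Gordon's inequality with Gaussian concentration. The maximum and minimum of $\|Z\Omega x\|$ are $1$-Lipschitz in $\Omega$. Their means lie within $\sqrt m$ of $\mathbb E\|Zg\|\in[\|Z\|_F-1,\|Z\|_F]$, where $g$ is a standard Gaussian vector.

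Our first lemma reduces the regression error to two matrix moments of $K-L$. The norms are taken after the expectations, so it will be enough to consider one direction at a time.

**Lemma 3.4.** *Let $F=(K-L)/(n\lambda)$. Then $\rho\le2\|\mathbb EF\|+3\|\mathbb EF^2\|$.*

*Proof.* Put $R=n\lambda(L+n\lambda I)^{-1}$ and $R_0=n\lambda(K+n\lambda I)^{-1}$. Both are symmetric contractions, and $R=R_0+RFR_0$. The vectors $w=R_0z=z-z_K$ and $v=R_0w$ are deterministic, and $\|v\|\le\|w\|$. We have $z-z_L=w+RFw$ and $Rw=v+RFv$. Hence

$$\|z-z_L\|^2=\|w\|^2+2v^TFw+2(Fv)^TR(Fw)+\|RFw\|^2.$$

Take expectations, and apply the Cauchy–Schwarz inequality to the third term. □

The next lemma treats the randomized decomposition. The splitting into leading and trailing eigenvalues comes from [9]. The additional step is inequality (4), which shows that truncation to $k$ eigenpairs preserves the exponent $s=2q+1$.

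**Lemma 3.5.** *Let $(V,\Lambda)$ be computed as in Section 2.2 from a fixed positive semidefinite matrix $A$ with eigenvalues $a_j$. Suppose that $\tau>0$ satisfies*

$$\tau\ge a_{k+1},\qquad\sum_j\min\{1,(a_j/\tau)^s\}\le m/20.$$

*Then $\mathbb E\|A-AV\Lambda^{-1}V^TA\|^4\le C\tau^4$.*

*Proof.* By scaling, assume $\tau=1$. The error equals $\|(I-\Pi)A^{1/2}\|^2$, where $\Pi$ is the orthogonal projection onto the range of $A^{1/2}V$. Let $r=\#\{j:a_j>1\}$, so that $r\le\min\{k,m/20\}$. If $r=0$ the error is at most $1$, so assume $r\ge1$.

Since $q\ge1$, we may restrict everything to the range of $A$. By rotation invariance we may then assume that $A=\operatorname{diag}(A_1,A_2)$ is diagonal and invertible, with $A_1$ holding the $r$ leading eigenvalues. Thus $\|A_2\|\le1$ and $\operatorname{tr}A_2^s\le m$. Split the rows of $\Omega$ accordingly into $\Omega_1$ and $\Omega_2$, and put

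$$\omega=\|\Omega_1^+\|,\qquad G=A_2^q\Omega_2,\qquad H=A_2^{s/2}\Omega_2,\qquad\Delta=\max_{\|x\|=1}\big|\,\|Gx\|-\|A_2^q\|_F\big|.$$

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $Q^TAQ$, and let $v_j$ be the corresponding eigenvectors multiplied by $Q$. Put $\theta=\theta_{k+1}$. By interlacing, $\theta\le a_{k+1}\le1$.

The vectors $u_j=A^{1/2}v_j/\sqrt{\theta_j}$ form an orthonormal basis of the range of $A^{s/2}\Omega$, and $\Pi$ projects onto the span of those with $j\le k$. For $u=\sum_jc_ju_j$ we have $\|A^{-1/2}u\|^2=\sum_jc_j^2/\theta_j$. Therefore

$$\|(I-\Pi)u\|\le\sqrt\theta\,\|A^{-1/2}u\|\qquad\text{for all }u\in\operatorname{range}(A^{s/2}\Omega).\tag{3}$$

We claim that

$$\sqrt\theta\,\|G\|\le\|H\|+2\Delta.\tag{4}$$

This is clear if $\theta=0$. Otherwise, since $r\le k$, the span of $v_1,\dots,v_{k+1}$ contains a nonzero vector whose first $r$ coordinates vanish. After rescaling, it has the form $A^q\Omega x=(0,Gx)$ with $\|x\|=1$. Its Rayleigh quotient is at least $\theta$, so $\sqrt\theta\|Gx\|\le\|Hx\|$. Together with $\|G\|\le\|Gx\|+2\Delta$ and $\theta\le1$, this proves (4).

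Now let $y\in\mathbb R^r$ be a unit vector, and put $x=\Omega_1^+A_1^{-q}y$ and $u=A^{s/2}\Omega x$. Then $\|x\|\le\omega$, and almost surely

$$u=(A_1^{1/2}y,\,Hx),\qquad A^{-1/2}u=(y,\,Gx).$$

By (3) and (4),

$$\|(I-\Pi)A^{1/2}(y,0)\|\le\omega\|H\|+\sqrt\theta\,(1+\omega\|G\|)\le1+2\omega(\|H\|+\Delta).$$

Since $\|A_2\|\le1$, it follows that $\|(I-\Pi)A^{1/2}\|\le2+2\omega(\|H\|+\Delta)$.

Theorem 3.3(a) and $\operatorname{tr}A_2^s\le m$ give $\mathbb E(\|H\|+\Delta)^8\le Cm^4$. Theorem 3.3(b) and $m\ge20r$ give $\mathbb P(\omega\ge2et/\sqrt m)\le t^{-19}$ for $t\ge1$, and hence $\mathbb E\omega^8\le Cm^{-4}$. (When $r=1$, first append a Gaussian row to $\Omega_1$, which cannot decrease $\omega$.) The lemma follows because $\Omega_1$ and $\Omega_2$ are independent. □

To apply Lemma 3.5 we need to know the spectrum of the sampled block. Sampling inflates the small eigenvalues, and the following lemma measures this effect.

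**Lemma 3.6.** *Assume $p\ge D$, and let $X=\operatorname{tr}\hat B^s$.*

*(a) We have $\mathbb EX\ge T_s/2$, $\ \mathbb E\operatorname{tr}\hat B^{2s}\le CT_s$ and $\mathbb EX^2\le C(T_s+T_s^2)$.*

*(b) For every integer $j\ge\max\{1,d_1e^{-p/D}\}$ we have $\mathbb Ee^{b_j}\le e^4$.*

*Proof.* (a) Let $\Gamma=(\psi_i^T\psi_{i'}/p)_{i,i'\in S}$. This matrix has the same nonzero eigenvalues as $\hat B$, so

$$X=\operatorname{tr}\Gamma^s\ge\sum_{i\in S}(h_i/p)^s.$$

Also $\mathbb EX\ge\operatorname{tr}B^s$ by Jensen's inequality. These two bounds give $\mathbb EX\ge T_s/2$.

Both $\operatorname{tr}\hat B^{2s}$ and $X^2$ are convex in $\hat B$. By Theorem 3.1 we may therefore prove the upper bounds for independent samples. Theorem 3.2(b) gives $\mathbb EX\le CT_s$ and $\mathbb E\operatorname{tr}\hat B^{2s}\le CT_{2s}\le CT_s$.

Let $X^{(i)}$ be the value of $X$ when one term $\psi_i\psi_i^T/p$ is removed from $\hat B$. Monotonicity and convexity of the trace function give

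$$0\le X-X^{(i)}\le\frac sp\,\psi_i^T\hat B^{s-1}\psi_i=s(\Gamma^s)_{ii}.$$

By the Efron–Stein inequality, $\operatorname{Var}X\le s^2\,\mathbb E\operatorname{tr}\Gamma^{2s}\le CT_s$. This proves (a).

(b) Put $\beta=p/D\ge1$. By Theorems 3.1 and 3.2(a), and since $0\preceq B\preceq I$,

$$j\,\mathbb E(e^{\beta b_j}-1)\le\mathbb E\operatorname{tr}(e^{\beta\hat B}-I)\le\operatorname{tr}(e^{(e-1)\beta B}-I)\le d_1e^{2\beta}.$$

Thus $\mathbb Ee^{\beta b_j}\le1+e^{3\beta}\le e^{4\beta}$, and Jensen's inequality gives (b). □

The last lemma transfers bounds from the sample to the whole data set. It uses the condition

$$p\ge\min\Big\{\frac{2d}\delta+24\,d\log\frac{2\kappa}\delta,\ \ 24\,D\log\frac{2\kappa}\delta\Big\}.\tag{5}$$

The regularized comparison of covariance matrices follows [3]. The exchangeability argument is of the kind used for ridge regression in [14].

**Lemma 3.7.** *Assume (5). Then $p\ge D$, and $\Sigma\preceq2\hat\Sigma+\lambda I$ with probability at least $1-(\delta/\kappa)^2$. Moreover, the matrix*

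$$M=(\hat B+I-B)^{-1}=(\Sigma+\gamma I)^{1/2}(\hat\Sigma+\gamma I)^{-1}(\Sigma+\gamma I)^{1/2}$$

*satisfies $\mathbb E(u^TMu)^2\le27$ for every fixed $u$ with $\|u\|\le1$.*

*Proof.* Put $(\nu,d')=(\lambda,d)$ if the first term in (5) is the smaller one, and $(\nu,d')=(\gamma,D)$ otherwise. In both cases

$$d'=\max_i\phi_i^T(\Sigma+\nu I)^{-1}\phi_i,\qquad\beta:=\frac p{d'}\ge24\log\frac{2\kappa}\delta,\qquad p\ge\frac{2d'\nu}\gamma\ge D.$$

Define $B'$ and $\hat B'$ in the same way as $B$ and $\hat B$, with $\nu$ in place of $\gamma$. Let $\mathcal G$ be the event $B'-\hat B'\preceq I/2$. The function $f(x)=e^x-x-1$ is convex and nonnegative, and $\mathbb E\hat B'=B'$. Theorem 3.1, and Theorem 3.2(a) with $H=\beta B'$ and $t=-1$, give

$$\mathbb E\operatorname{tr}f\big(\beta(B'-\hat B')\big)\le\operatorname{tr}(e^{\beta B'/e}-I)\le e^{\beta/e}\operatorname{tr}B'\le e^{\beta/e}\kappa/\delta.$$

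Since $f(\beta/2)\ge e^{\beta/2}/2$ and $1/2-1/e>1/8$, Markov's inequality yields

$$\mathbb P(\mathcal G^c)\le2(\kappa/\delta)e^{-\beta/8}\le(\delta/\kappa)^2.\tag{6}$$

This holds both with and without replacement. On $\mathcal G$ we have $\hat\Sigma+\nu I\succeq(\Sigma+\nu I)/2$, and hence $\Sigma\preceq2\hat\Sigma+\lambda I$. On $\mathcal G$ we also have, for every $i\le n$,

$$\psi_i^TM\psi_i=\phi_i^T(\hat\Sigma+\gamma I)^{-1}\phi_i\le2d'\nu/\gamma\le p.\tag{7}$$

Put $Y=u^TMu$. It is a nonnegative convex function of $\hat B$, so $Y^2$ is convex, and we may assume that the samples are independent. Let $\psi$ be one more independent sample, and put $M_+=(M^{-1}+\psi\psi^T/p)^{-1}\preceq M$. Since $I-B\preceq M^{-1}$,

$$Y^2\le\|Mu\|^2=u^TM(I-B)Mu+u^TMBMu\le Y+\mathbb E_\psi(\psi^TMu)^2.$$

The Sherman–Morrison formula gives $\psi^TMu=(1+\psi^TM\psi/p)\,\psi^TM_+u$. By (7), the factor in parentheses is at most $2$ on $\mathcal G$. The matrix $M_+$ is a symmetric function of the $p+1$ samples, so

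$$\mathbb E(\psi^TM_+u)^2=\frac p{p+1}\,\mathbb E\,u^TM_+\big(\hat B+\psi\psi^T/p\big)M_+u\le\mathbb E\,u^TM_+u\le\mathbb EY.$$

Outside $\mathcal G$ we use $Y\le\|M\|\le\kappa/\delta$ and (6). Altogether,

$$\mathbb EY^2\le5\,\mathbb EY+1\le5(\mathbb EY^2)^{1/2}+1,$$

which implies $\mathbb EY^2\le27$. □

We can now prove the main result.

**Theorem 3.8.** *Let $\lambda>0$, $\delta\in(0,1]$ and $q\ge1$. Suppose that $p$ satisfies (5), and that*

$$k\ge N+\lfloor d_1e^{-p/D}\rfloor,\tag{8}$$

$$k+l\ge40N+d_{2q+1}+\frac1{np^{2q}}\sum_{i=1}^nh_i^{2q+1}.\tag{9}$$

*Then, for every $z\in\mathbb R^n$, the RNyström estimate satisfies*

$$\frac1n\,\mathbb E\|z_L-z\|^2\le(1+C\delta)\,\frac1n\|z_K-z\|^2,$$

*where $C$ depends only on $q$.*

*Proof.* By Lemma 3.7 we have $p\ge D$. Put $j=k-N+1$, $X=\operatorname{tr}\hat B^s$ and

$$\tau=\gamma\big(1+2b_j+2(40X/m)^{1/s}\big).$$

By (2) we have $a_{k+1}\le2\gamma b_j\le\tau$. By (2) and (9),

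$$\sum_i\min\{1,(a_i/\tau)^s\}\le N+(2\gamma/\tau)^sX\le m/20.$$

Hence, conditionally on $S$, Lemma 3.5 applies to $A=W/p$. Condition (8) allows us to apply Lemma 3.6(b) to $b_j$. Since $m\ge\max\{1,T_s\}$, Lemma 3.6(a) gives $\mathbb E(X/m)^2\le C$. As $4/s\le2$, we obtain $\mathbb E\tau^4\le C\gamma^4$.

The error bounded in Lemma 3.5 is $\|\Phi_S(I-P)\Phi_S^T\|/p=\|(I-P)\hat\Sigma(I-P)\|$. Consequently

$$\xi:=1+\gamma^{-1}\|(I-P)\hat\Sigma(I-P)\|\qquad\text{satisfies}\qquad\mathbb E\xi^4\le C.\tag{10}$$

By the definition of $\xi$ we have $\|(I-P)(\hat\Sigma+\gamma I)^{1/2}\|^2\le\xi\gamma$. Equivalently,

$$I-P\preceq\xi\gamma\,(\hat\Sigma+\gamma I)^{-1}.\tag{11}$$

Fix a unit vector $w\in\mathbb R^n$. The vector $u=(\Sigma+\gamma I)^{-1/2}\Phi^Tw/\sqrt n$ has norm at most $1$. Put $Y=u^TMu$ and $F=\Phi(I-P)\Phi^T/(n\lambda)$. Then (11) gives

$$w^TFw\le\delta\,\xi Y.$$

By (10), Lemma 3.7 and the Cauchy–Schwarz inequality, $\mathbb E\,w^TFw\le C\delta$.

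For the second moment, note that $\|F\|=\|(I-P)\Sigma(I-P)\|/\lambda$. This is always at most $\kappa$, and it is at most $2\xi$ on the event $\Sigma\preceq2\hat\Sigma+\lambda I$. Since $F^2\preceq\|F\|F$, Lemma 3.7 gives

$$\mathbb E\,w^TF^2w\le2\delta\,\mathbb E(\xi^2Y)+\delta^2\le2\delta\,(27\,\mathbb E\xi^4)^{1/2}+\delta^2\le C\delta.$$

Since $w$ was arbitrary, Lemma 3.4 completes the proof. □

The right side of (9) is of order $T_s$, because $N\le2^sT_s$. Replacing $\delta$ by $\delta/\alpha$, with $\alpha\ge1$, multiplies each $h_i$ by at most $\alpha$ and $T_s$ by at most $\alpha^s$. Thus the factor $1+6\delta$ of [16] is obtained by lowering the threshold $\gamma$ by a constant factor, which does not change the order of the sketch size.

**Corollary 3.9.** *If $p\ge24D\log(2\kappa/\delta)$, the conclusion of Theorem 3.8 holds with*

$$k=\max\{1,N\},\qquad m\ge\max\big\{k,\ 40N+d_{2q+1}+d_1(D/p)^{2q}\big\}.$$

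*This statement and Theorem 3.8 remain true when both estimates are fitted to $z+\varepsilon$ and their errors from $z$ are averaged over $\varepsilon$. Here $\varepsilon$ is centered noise, independent of the algorithm, whose covariance is a multiple of the identity.*

*Proof.* Since $d_1\le\kappa/\delta$, the integer part in (8) is zero. Also $\frac1n\sum_ih_i^s\le d_1D^{2q}$. Noise with covariance $vI$ adds $v\operatorname{tr}L^2(L+n\lambda I)^{-2}$ to the expected squared error. This is at most the corresponding term for $K$, because each eigenvalue of $L$ is at most the corresponding eigenvalue of $K$. □

## 4. Optimality results

In this section we show that (8) and (9) cannot be substantially weakened, and we compare the method with other approximations. All the lower bounds rest on the following lemma.

**Lemma 4.1.** *Let $L=\Phi P\Phi^T$ for any random matrix $0\preceq P\preceq I$. If $u$ is a unit eigenvector of $\Sigma$ with eigenvalue $\sigma>0$, then*

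$$\rho\ge\frac{2\sigma}{\sigma+\lambda}\,\mathbb E(1-u^TPu).$$

*Proof.* Take the unit vector $z=\Phi u/\sqrt{n\sigma}$. Then $\|z-z_K\|=\lambda/(\sigma+\lambda)$, whereas

$$\|z-z_L\|\ge n\lambda\,z^T(L+n\lambda I)^{-1}z\ge\frac{n\lambda}{z^TLz+n\lambda}=\frac\lambda{\sigma u^TPu+\lambda}.$$

The ratio of the two norms is at least $1+\sigma(1-u^TPu)/(\sigma+\lambda)$. Square this and take expectations. □

We begin with the term $N$ in (8). The bound applies to every Nyström approximation that does not use the outputs, however its columns or its sketch are chosen.

**Theorem 4.2.** *Let $K$ be any kernel matrix with $N\ge k$. If $L$ is any random matrix of rank at most $k$ with $0\preceq L\preceq K$, then $\rho\ge\delta(1-k/N)$.*

*Proof.* We can write $L=\Phi P\Phi^T$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$. One of the $N$ leading eigenvectors $u$ of $\Sigma$ therefore has $\mathbb E\,u^TPu\le k/N$. Its eigenvalue satisfies $2\sigma/(\sigma+\lambda)\ge2\delta/(1+\delta)\ge\delta$. Apply Lemma 4.1. □

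Next we show that the sketch size must be of order $T_s$.

**Theorem 4.3.** *There is a constant $c>0$, depending only on $q$, with the following property. Let $K$ be any kernel matrix, let $\sigma\ge\gamma$ be an eigenvalue of $K/n$, and let $p\ge D$. If*

$$m\le c\,(\gamma/\sigma)^s\,T_s,$$

*then for every $k\le m$ the RNyström method has $\rho\ge c\,\sigma/(\sigma+\lambda)$.*

*Proof.* We take $c\le1$, so that $T_s\ge1$. Put $X=\operatorname{tr}\hat B^s$ and $X_0=\sum_j\min\{1,b_j^s\}\le X$. For $x\ge0$ and $\alpha\ge1$ we have $x\le\alpha\min\{1,x\}+x^2/\alpha$. Hence

$$X\le\alpha X_0+\alpha^{-1}\operatorname{tr}\hat B^{2s}.$$

When $\alpha$ is a large enough constant, Lemma 3.6(a) gives $\mathbb EX_0\ge T_s/(4\alpha)$. It also gives $\mathbb EX_0^2\le CT_s^2$. By the Paley–Zygmund inequality there is a constant $c_1\in(0,1)$, depending only on $q$, such that

$$\mathbb P(X_0\ge c_1T_s)\ge c_1.$$

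Let $u$ be a unit eigenvector of $\Sigma$ for $\sigma$, and put $\tau=32\sigma/c_1\ge\gamma$. Write $u=u_1+u_2$, where $u_1$ is the component in the eigenspaces of $\hat\Sigma$ with eigenvalues above $\tau$. Then

$$\mathbb E\|u_1\|^2\le\mathbb E\,u^T\hat\Sigma u/\tau=c_1/32.$$

So with probability at least $c_1/2$ we have both $X_0\ge c_1T_s$ and $\|u_1\|\le1/4$. Fix a sample $S$ with these two properties.

The range of $P$ lies in the range of $G=p^{-s/2}\Phi_S^TW^q\Omega$. The columns of $G$ are independent centered Gaussian vectors with covariance $\hat\Sigma^s$. Let $Z=\min\{\hat\Sigma/\tau,1\}^{s/2}$, where the minimum is applied to the eigenvalues. Then $\|Z\|\le1$ and $\hat\Sigma^s\succeq\tau^sZ^2$. By (2),

$$\|Z\|_F^2\ge(\gamma/\tau)^sX_0\ge c_1(c_1/32)^s\,m/c.$$

Choose $c$ so small that $\|Z\|_F\ge(8+2C_0)\sqrt m$. By Theorem 3.3(a), with probability at least $3/4$,

$$\min_{\|x\|=1}\|Gx\|\ge8\sqrt m\,\tau^{s/2}.$$

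Moreover, $\mathbb E_\Omega\|G^Tu_2\|^2=m\,u_2^T\hat\Sigma^su_2\le m\tau^s$. So $\|G^Tu_2\|\le2\sqrt m\,\tau^{s/2}$ with probability at least $3/4$. When both events occur,

$$\|Pu_2\|\le\|(G^TG)^{-1/2}G^Tu_2\|\le1/4.$$

Thus $\|Pu\|\le1/2$ with overall probability at least $c_1/4$. Lemma 4.1 finishes the proof, after decreasing $c$ if necessary. □

In particular, suppose that $K/n$ has an eigenvalue in $[\gamma,2\gamma]$, and that we ask for $\rho$ to be a small constant multiple of $\delta$. Then a sketch size of order $T_s$ is necessary. It is also sufficient, provided (5) and (8) hold at the correspondingly lowered threshold. Some assumption on the spectrum is needed here, since if $N=0$ then even $L=0$ has $\rho\le3\delta$.

The last lower bound concerns the exponential term in (8). It shows that this term is needed in the worst case, up to the constant in the exponent, even if $W$ is diagonalized exactly.

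**Theorem 4.4.** *Let $\alpha\ge2$, $J\ge2$ and $p\ge1$ be integers, and let $\delta\le1/\alpha$. There is a kernel matrix with $N=1$, $D=(J+\alpha)/2$ and $J/2\le d_1\le J+1$ such that, for all $l$ and $q$,*

$$k\le\tfrac14\,d_1e^{-\alpha^2p/(2D)}\qquad\text{implies}\qquad\rho\ge\alpha\delta/4.$$

*Proof.* Let $n\ge2p^2$ be a multiple of $J+\alpha$. Divide the inputs into groups $0,1,\dots,J$. Group $0$ contains a fraction $\alpha/(J+\alpha)$ of them, and every other group contains a fraction $1/(J+\alpha)$. Give the inputs in group $g$ the feature vector $\sqrt{(J+\alpha)\gamma}\,e_g$. Then $\Sigma=\operatorname{diag}(\alpha\gamma,\gamma,\dots,\gamma)$, which gives the stated values of $N$, $D$ and $d_1$.

The quantity $f=e_0^TPe_0\in[0,1]$ is a function of $\Omega$ and of the $p$ sampled group labels. Let $\mathbb E_0$ denote expectation when these labels are independent and uniform on $\{0,\dots,J\}$. Renaming the groups does not change $W$ or $V$. By symmetry,

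$$\mathbb E_0f=\frac{\mathbb E_0\operatorname{tr}P}{J+1}\le\frac k{J+1}.$$

Now let the labels be independent with the true group proportions. The likelihood ratio of this law has second moment, under $\mathbb E_0$, equal to

$$\Big(\frac{(J+1)(J+\alpha^2)}{(J+\alpha)^2}\Big)^p\le e^{\alpha^2p/(2D)}.$$

By the Cauchy–Schwarz inequality, $f^2\le f$ and the assumption on $k$, the mean of $f$ under this law is at most $1/2$. Sampling with and without replacement differ in total variation by at most $p^2/(2n)\le1/4$. Hence $\mathbb Ef\le3/4$. Lemma 4.1 with $\sigma=\alpha\gamma\le\lambda$ gives the result. □

Table 1 compares sufficient sizes for an error ratio of $1+O(\delta)$. The second and third rows come from bounds on $\|K-L\|$ that hold with constant probability. When $D$ is much larger than $d_1$, the adaptive methods in the second row read fewer columns than uniform sampling does.

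**Table 1.** Sufficient numbers of columns and features. Constants are omitted, except that the feature counts in the last two rows are exact.

| Method | Columns read | Features |
|---|---|---|
| Uniform Nyström [3] | $d/\delta$ times a logarithm | same as columns |
| Leverage scores [15], random pivoting [5] | $d_1\log d_1$ | same as columns |
| Gaussian Nyström [6] | $n$ | $d_1$ |
| RNyström, Theorem 3.8 | condition (5) | $\max\{1,N+\lfloor d_1e^{-p/D}\rfloor\}$ |
| RNyström, Corollary 3.9 | $D\log(2\kappa/\delta)$ | $\max\{1,N\}$ |

The bounds also limit the time saved by the randomized decomposition. For $q=1$, definition (1) and Jensen's inequality give $p^2T_3\ge d_1^3$. So in the situation described after Theorem 4.3, every successful choice with $p\ge D$ has

$$p^2m\ge c\,d_1^3.\tag{12}$$

With standard dense arithmetic, forming $W\Omega$ then costs as much, up to a constant, as diagonalizing a matrix of order $d_1$. A second power step can remove this barrier, as the following example shows.

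**Example 4.5.** Fix $\lambda$ and $\delta$, and let $K=\gamma(\mathbf 1\mathbf 1^T+tI)$, where $t$ is large and $n\ge t^2$. Up to scale, this is the Gaussian kernel matrix of $n$ equidistant points. The eigenvalues of $K/n$ are $\gamma(1+t/n)$, once, and $\gamma t/n$, with multiplicity $n-1$. Therefore

$$N=1,\qquad h_i=d_1=D\asymp t,\qquad T_s\asymp1+t^s/p^{s-1}.$$

Suppose that we require $\rho\le c'\delta$ for a small constant $c'$.

- The ordinary Nyström method needs more than $t/4$ features, whichever columns it selects. Indeed, the leading eigenvector has $u^TPu=(n+t)p/(n(p+t))\le2p/t$, and Lemma 4.1 applies.
- The RNyström method with $q=1$ succeeds with $k=1$, $m=O(1)$ and $p\asymp t^{3/2}$. Its cost $p^2m\asymp t^3$ matches (12).
- With $q=2$ it succeeds with $k=1$, $m=O(1)$ and $p\asymp t^{5/4}$. The cost $p^2m$ falls to $O(t^{5/2})$.

## 5. Conclusion

We have corrected the error bound of [16] for RNyström regression and made it sharp in the rank and in the sketch size. Once enough columns are sampled, it suffices to keep one feature for each eigenvalue of $K$ above $n\lambda\delta$, and no approximation $0\preceq L\preceq K$ chosen without the outputs can do substantially better. With $q$ power steps, a sketch size of order $d_{2q+1}+p^{-2q}\frac1n\sum_ih_i^{2q+1}$ is sufficient. It is also necessary whenever $K$ has an eigenvalue at the scale of the threshold.

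The results concern the in-sample error, and the constants have not been optimized. The lower bounds apply to $k$ and $m$ for a given $p$, and we have not proved that condition (5) on $p$ is necessary.
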